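\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Prob}{\mathbb{P}}

\title{A short proof that subtree distribution propagation\\ is exact on finite trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does one sweep from the leaves to the root of a tree determine the whole
distribution of the final cascade size, although activations travel in both
directions? Burkholz's subtree distribution propagation achieves this, and it
was derived by keeping track of which of two neighbors activates first. Here,
we prove its exactness without tracking the order of activations. The final
active set is the smallest set that is closed under the activation rule. On a
subtree, there are only two candidates for this set, and one inequality decides
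between them. All message equations can then be read from a table with three
rows. The proof covers every finite tree and node-dependent response functions.
It also shows that both messages are probability distributions and corrects one
misprinted entry in the original statement.
\end{abstract}

Threshold models~\cite{Granovetter,Watts} and independent cascade
models~\cite{KKT} describe how activations or failures spread through a network.
On a tree, message passing gives the activation probability of each node and
hence the mean cascade size~\cite{GleesonPorter}. The distribution of that size
is harder to obtain, because it depends on the joint behavior of all nodes.
Burkholz~\cite{Burkholz} computed it with a single-pass algorithm,
\emph{Subtree Distribution Propagation (SDP)}, whose exactness on trees is the
main theorem of that paper. Burkholz and Quackenbush~\cite{BQ} later gave a
related algorithm for weighted independent cascades. Both derivations
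distinguish cases by the order in which a node and its parent activate.

The closest earlier ideas come from the zero-temperature random-field Ising
model on the Bethe lattice. Dhar, Shukla and Sethna~\cite{DSS} used the fact
that the final state does not depend on the order of updates to relax a subtree
while its parent is held fixed. Sabhapandit, Shukla and Dhar~\cite{SSD} compared
the same subtree before and after a forced flip of its parent and obtained a
recursion for avalanche sizes. We borrow this comparison. We combine it with two
standard devices: drawing all randomness in advance~\cite{KKT}, and viewing the
outcome as a least fixed point~\cite{Tarski}, which can be solved for one block
of variables at a time~\cite{Bekic}. The algorithm and the theorem are
Burkholz's. Our contribution is the short proof, which uses no cited result.

\section*{Cascade model framework}

Let $G=(V,E)$ be a finite tree with $N$ nodes, and let $d_i$ be the degree of
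node $i$. Its response function $R_i$ is a probability distribution on
$\{0,\dots,d_i+1\}$, with cumulative sums $R_i^c(a)=\sum_{l=0}^{a}R_i(l)$. The
value $R_i(a)$ is the probability that $a$ active neighbors suffice to activate
$i$, while fewer do not. Thus, the numbers $k_i$ of active neighbors that the
nodes need are independent random variables with
\[
  \Prob(k_i=a)=R_i(a), \qquad \Prob(k_i\le a)=R_i^c(a).
\]
We call them thresholds. The nodes with $k_i=0$ are active initially. In each
later step, every node $i$ with at least $k_i$ active neighbors becomes active,
and active nodes stay active. The cascade stops when no further node activates.
Its size $\rho$ is the final fraction of active nodes.

\section*{Subtree distribution propagation (SDP)}

Choose a root $r$, and let $V_n$ consist of a node $n$ and its descendants. For
$b\in\{0,1\}$, run the cascade on $V_n$ alone, with the parent of $n$ held
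inactive if $b=0$ and active if $b=1$. We write
\[
  S_n^b \text{ for the final active subset of } V_n,\qquad
  T_n^b=|S_n^b|,\qquad
  s_n^b=\mathbf{1}\{n\in S_n^b\}.
\]
In Ref.~\cite{Burkholz}, these two runs are denoted by the order-conditioning
symbol $\parallel s_p=b$. We give the root a dummy parent and leave its
threshold unchanged, so that $\rho=T_r^0/N$.

We use \emph{the same thresholds in both runs} and define
\begin{equation}\label{eq:def}
  I_n=(T_n^0,\,s_n^0), \qquad A_n=(T_n^1,\,s_n^0).
\end{equation}
The two messages that $n$ sends in SDP turn out to be the distributions of
these pairs. The pair $A_n$ deliberately takes its entries from different runs.
The second entry says whether $n$ can activate without its parent, and so
whether it can help to activate the parent. The first entry gives the size of
the subtree cascade if the parent ends up active, for whatever reason. The exact
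statement is given in the Methods section. Its complete proof is in the
Supplementary Information below.

\section*{Discussion}

The proof has one deterministic step, Lemma~\ref{lem}, and one probabilistic
step, the independence of disjoint subtrees. The derivation in
Ref.~\cite{Burkholz} uses an auxiliary state that records which node activated
first, a subtree size defined by cases on that state, and a message that is
described as unnormalized. One then has to see that convolving such messages
counts each admissible history exactly once. With definition~\eqref{eq:def},
there are no histories to count, and each convolution is the distribution of a
sum of independent random vectors. Leaves, inner nodes and the root are handled
together. We also need no relaxation schedule of the kind used in
Refs.~\cite{DSS,SSD}.

This comparison concerns the derivations in the main texts of
Refs.~\cite{Burkholz,BQ}, including the Methods section of the former. Their
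formal proofs are deferred to supplements that were not available to us. The run
time of SDP and its approximate use on networks with loops are not part of the
theorem, and we do not discuss them.

\section*{Methods}

\subsection*{Cascade models}

Both examples of Ref.~\cite{Burkholz} fit the framework above.

\paragraph{The threshold model} gives each node an independent real number
$\theta_i$ with distribution function $F_i$. Here, $k_i$ is the least
$a\in\{0,\dots,d_i\}$ with $\theta_i\le a/d_i$, or $d_i+1$ if there is none.
Hence $R_i^c(a)=F_i(a/d_i)$ for $a\le d_i$.

\paragraph{The independent cascade model} gives each node one initial trial and
one further trial whenever another of its neighbors becomes active. The trials
succeed independently with probability $p$. Draw the $d_i+1$ trials of node $i$
in advance, in the order in which they will be used, and let $k_i$ be the number
of failures before the first success, or $d_i+1$ if all fail. Hence
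$R_i^c(a)=1-(1-p)^{a+1}$ for $a\le d_i$.

\subsection*{Subtree distribution propagation}

Messages are functions on $\mathbb{Z}^2$ that vanish outside
$\{0,1,2,\dots\}\times\{0,1\}$. For a node $n$, let $p_{I_n*}$ and $p_{A_n*}$ be
the two-dimensional convolutions of the messages $p_{I_c}$ and of the messages
$p_{A_c}$, respectively, over all children $c$ of $n$. If there are no children,
both are the unit mass at $(0,0)$. Sums over $a$ run from $0$ to the number of
children, which is $d_n-1$ for $n\ne r$ and $d_r$ for the root.

\begin{theorem}[Burkholz~\cite{Burkholz}]\label{thm}
Consider a cascade model with response functions $R_i$ on a finite tree with
root $r$. Starting from the leaves, let each node $n\neq r$ compute
\begin{align}
  p_{A_n}(t,0)&=\sum_a p_{I_n*}(t,a)\bigl(1-R_n^c(a+1)\bigr)
               +\sum_a p_{A_n*}(t-1,a)\,R_n(a+1), \label{eq:A0}\\
  p_{A_n}(t,1)=p_{I_n}(t,1)&=\sum_a p_{A_n*}(t-1,a)\,R_n^c(a), \label{eq:one}\\
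  p_{I_n}(t,0)&=\sum_a p_{I_n*}(t,a)\bigl(1-R_n^c(a)\bigr). \label{eq:I0}
\end{align}
Then $p_{I_n}$ and $p_{A_n}$ are the distributions of $I_n$ and $A_n$, all the
convolutions vanish for $t<a$, and
\begin{equation}\label{eq:root}
  \Prob(\rho=t/N)=\sum_a p_{I_r*}(t,a)\bigl(1-R_r^c(a)\bigr)
                 +\sum_a p_{A_r*}(t-1,a)\,R_r^c(a).
\end{equation}
The two sums in \eqref{eq:A0} equal $\Prob(T_n^1=t,\,s_n^1=0)$ and
$\Prob(T_n^1=t,\,s_n^1=1,\,s_n^0=0)$, respectively. The two sums in
\eqref{eq:root} equal $\Prob(\rho=t/N,\,s_r^0=0)$ and
$\Prob(\rho=t/N,\,s_r^0=1)$, respectively.
\end{theorem}

The event $\{s_n^1=1,\,s_n^0=0\}$ says that $n$ activates but needs its parent
to do so. It is written $s_p=1\to s_n=1$ in Ref.~\cite{Burkholz}. The next two
paragraphs compare the statements and are not needed for the proof.

\paragraph{Leaves.} At a leaf $n\neq r$, equations
\eqref{eq:A0}--\eqref{eq:I0} become
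\begin{gather*}
  p_{A_n}(0,0)=1-R_n^c(1),\qquad p_{A_n}(1,0)=R_n(1),\\
  p_{I_n}(0,0)=1-R_n(0),\qquad p_{A_n}(1,1)=p_{I_n}(1,1)=R_n(0),
\end{gather*}
and all other entries are zero. This is Eq.~(1) in the arXiv text of
Ref.~\cite{Burkholz}, except that the first value is printed there as
$1-R_n(1)$. That is a misprint. The entry is defined there as the probability
that a leaf with an active parent stays inactive, which is $\Prob(k_n>1)$. For
two linked nodes that are both surely active initially, the printed value would
give $\Prob(\rho=1/2)=\Prob(\rho=1)=1$.

\paragraph{Cumulative responses.} Ref.~\cite{Burkholz} takes $R_i^c$ to be the
cumulative sum of $R_i$, but mentions in passing that other responses are
conceivable. The recursion itself rules them out. Let $n$ be the only child of
a root that is surely active initially. Let the children of $n$ be leaves, of
which $a$ are surely active initially and the others never activate. Then the
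right side of \eqref{eq:root} has total mass
$1-R_n^c(a+1)+R_n(a+1)+R_n^c(a)$. This equals one only if
$R_n^c(a+1)=R_n^c(a)+R_n(a+1)$. Since $R_n^c(0)$ and $R_n(0)$ both denote the
probability of initial activation, $R_n^c$ must be cumulative. Our framework
therefore loses no generality.

\section*{Supplementary Information}

\subsection*{Proof of Theorem~\ref{thm}}

Fix a node $n$. Unions and sums over $c$ range over its children. Let
$a_n=\sum_c s_c^0$ be the number of children that activate without $n$.

\begin{lemma}\label{lem}
For every choice of thresholds and $b\in\{0,1\}$,
\[
  S_n^b=
  \begin{cases}
    \{n\}\cup\bigcup_c S_c^1 & \text{if } k_n\le a_n+b,\\[2pt]
    \bigcup_c S_c^0          & \text{if } k_n> a_n+b.
  \end{cases}
\]
\end{lemma}

\begin{proof}
Call $W\subseteq V_n$ \emph{$b$-closed} if no node $i\in V_n\setminus W$ has
$k_i$ or more active neighbors when the active nodes are those of $W$ and, if
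$b=1$, the parent of $n$. The set $S_n^b$ is $b$-closed because the cascade
stops there. It lies in every $b$-closed set $W$, because there can be no first
activation outside $W$. So it is the smallest $b$-closed set. In the same way,
$S_c^0$ and $S_c^1$ are the smallest $0$-closed and $1$-closed subsets of $V_c$.

The only link leaving $V_c$ joins $c$ to $n$. This gives two cases.
\begin{itemize}
\item A set $W$ with $n\in W$ is $b$-closed exactly when every $W\cap V_c$ is
$1$-closed. The smallest such set is $\{n\}\cup\bigcup_c S_c^1$.
\item A set $W$ with $n\notin W$ is $b$-closed exactly when every $W\cap V_c$ is
$0$-closed and $W$ contains fewer than $k_n-b$ children of $n$. The smallest set
meeting the first requirement is $\bigcup_c S_c^0$, and it contains $a_n$
children of $n$. So a $b$-closed set without $n$ exists exactly when
$k_n>a_n+b$, and then $\bigcup_c S_c^0$ is the smallest one.
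\end{itemize}
The smallest $b$-closed set omits $n$ if and only if some $b$-closed set does.
The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We use induction from the leaves, so assume that the messages of the children of
$n$, if there are any, are the distributions of $I_c$ and $A_c$. Write
\[
  \sum_c I_c=(X,a_n), \qquad \sum_c A_c=(Y,a_n).
\]
The pair $(I_c,A_c)$ depends only on the thresholds in $V_c$. The sets $V_c$ are
disjoint and do not contain $n$. Hence $(X,a_n)$ has distribution $p_{I_n*}$,
$(Y,a_n)$ has distribution $p_{A_n*}$, and $k_n$ is independent of $(X,Y,a_n)$.
Lemma~\ref{lem} now gives the following table.
\[
\begin{array}{l|c|c|c|c}
  \text{case} & \text{probability given } X,\ Y,\ a_n=a & I_n & A_n & s_n^1\\ \hline
  k_n\le a_n  & R_n^c(a)       & (Y+1,\,1) & (Y+1,\,1) & 1\\
  k_n= a_n+1  & R_n(a+1)       & (X,\,0)   & (Y+1,\,0) & 1\\
  k_n> a_n+1  & 1-R_n^c(a+1)   & (X,\,0)   & (X,\,0)   & 0
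\end{array}
\]
Each entry for $I_n$ or $A_n$ involves only one of $X$ and $Y$, so we never need
their joint distribution. Sum over $a$:
\begin{itemize}
\item The first row shows that $\Prob(I_n=(t,1))$ and $\Prob(A_n=(t,1))$ both
equal the sum in \eqref{eq:one}.
\item The last two rows have combined probability $1-R_n^c(a)$ and show that
$\Prob(I_n=(t,0))$ equals the sum in \eqref{eq:I0}.
\item The third and second rows contribute to $\Prob(A_n=(t,0))$ the first and
second sum in \eqref{eq:A0}, respectively. The last column identifies the two
events named in the theorem.
\end{itemize}
This completes the induction. The table also holds for $n=r$, where
$\Prob(\rho=t/N)=\Prob(I_r=(t,0))+\Prob(I_r=(t,1))$ gives \eqref{eq:root} term
by term. Finally, the first coordinate of every pair in the table is at least
the second. The same then holds for sums of such pairs, so the convolutions
vanish for $t<a$.
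\end{proof}

\end{document}
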